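\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pos}{pos}
\newcommand{\ft}{\tilde f}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NC}{\mathsf{NC}}

\title{One Neuron Is Complete for Depth:\\
Iterated Tent Maps Simulate All Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth-width trade-offs for the iterates of a chaotic map are proved by counting
oscillations, and they say nothing about a network that is given the binary
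digits of its input. We show that such iterates can be as hard to make shallow
as any efficient computation. For a dense set of slopes $\rho\in(1,2)$, the map
$f(x)=\rho|x|-1$ is universal: every Boolean circuit of size $S$ is the sign of
$f^t$ applied to an affine function of its inputs, with $t$ polynomial in $S$.
Predicting the orbit of one fixed map of this form is $\PP$-complete. If some
iterated circuit is inherently sequential, then for suitable slopes every
predictor of polynomial size needs depth $t^{1-\varepsilon}$. Moreover, every
continuous piecewise affine map with a period that is not a power of two becomes
universal after adding four ReLUs with arbitrarily small weights. In contrast,
the two standard hard examples, of slope $2$ and of golden slope, have
predictors of polynomial size and depth $O(\log t)$.
\end{abstract}

\section{Introduction}

Which functions need a deep network? The cleanest examples come from repeated
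composition. Telgarsky~\cite{Tel} showed that the $t$-th iterate of the triangle
map forces exponential width at small depth. Chatziafratis, Nagarajan, Panageas
and Wang~\cite{CNPW} traced this phenomenon to periodic points. Chatziafratis,
Nagarajan and Panageas~\cite{CNP} then obtained $L^1$ separations in the family
of tent maps
\[
f_\rho(x)=\rho|x|-1,\qquad x\in[-1,1],\quad 1<\rho\le 2 .
\]
If $p\ge3$ is odd and $\rho=\rho_p$ is the largest root of $z^p-2z^{p-2}-1$, then
$f_\rho$ has period $p$, and a ReLU network with $l$ layers needs width
$\Omega(\rho^{t/l})$ to approximate $f_\rho^t$. They ended by asking whether
larger entropy always makes the iterates harder. Bounds in this direction
followed in~\cite{BZL,SC}.

All these proofs count oscillations, so they concern networks that receive $x$
as a single real number. They break down when the network receives the binary
digits of $x$. For example, $f_2^t(x)$ is determined to constant accuracy by a
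few digits near position $t$. An oscillation count therefore cannot tell whether
depth is needed to run the dynamics or only to read the input. This leads to our
question:
\begin{center}
\textit{Can the iterates of an interval map need depth in every architecture,\\
even when the digits of the input are given?}
\end{center}

We show that they can, provided that any efficient computation does.
\begin{itemize}
\item For a dense set of slopes, $f_\rho$ simulates all Boolean circuits in
polynomial time. Its iterates can be made shallow if and only if all circuits of
polynomial size can.
\item Any period other than a power of two gives the same conclusion for a
piecewise affine map, up to an arbitrarily small perturbation.
\item The slopes $2$ and $\rho_3=(1+\sqrt5)/2$ are exceptional. On digit inputs
their iterates have logarithmic depth and polynomial size.
\end{itemize}

\subsection{Background on dynamics and computation}

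Piecewise affine maps of the plane can simulate Turing machines by keeping one
half of the tape in each coordinate~\cite{Moo,KCG}. Recurrent networks with real
weights recognize $\PP/\mathrm{poly}$ in polynomial time, with advice stored in a
weight~\cite{SS}. Recent work gives Turing completeness for iterated networks of
width four~\cite{BCW} and complexity-theoretic obstacles to parallelizing
nonlinear recurrent networks~\cite{Mer}. These constructions use several real
registers.

One bounded register has appeared to be much weaker, since it naturally holds
only one stack. Koiran, Cosnard and Garzon~\cite{KCG} give negative results in
dimension one for their notion of simulation. The iterated mod problem is
$\PP$-complete and uses one register~\cite{KR}, but it applies a different map at
each step. Okada and Kijima~\cite{OK} ask whether the $t$-th symbol of a tent
orbit can be found with much less than $t$ time or space. To our knowledge, no
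$\PP$-hardness result was known for the tent family, even with the slope as part
of the input.

\subsection{Real inputs and digit inputs}

To cover all architectures at once, we work with Boolean circuits. A
\emph{predictor} for $f^t$ with accuracy $\epsilon$ is a circuit that reads a
number $x$ with $2t$ binary places and outputs $f^t(x)$ to within $\epsilon$. At
polynomial size and precision, a layer of ReLUs, sigmoids or attention heads can
be evaluated in polylogarithmic depth. A lower bound on the depth of predictors
therefore applies to all such networks, up to a polylogarithmic factor.

Predictors of polynomial size always exist. An unconditional proof that they
need more than polylogarithmic depth would thus be a major circuit lower bound;
see~\cite{VS,KM} for related barriers. We prove completeness instead.

\begin{definition}[Universal map]
A map $f:I\to I$ is \emph{universal} if there are constants $\theta$ and $c>0$
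with the following property. For every circuit $C:\{0,1\}^n\to\{0,1\}$ of size
$S$, there are $t\le\mathrm{poly}(S)$ and an affine function $\mu$ with
$\mu(\{0,1\}^n)\subseteq I$ such that
\begin{equation}\label{eq:univ}
(2C(z)-1)\bigl(f^t(\mu(z))-\theta\bigr)\ge c\qquad\text{for all }z\in\{0,1\}^n .
\end{equation}
\end{definition}

Only $O(t)$ digits of each coefficient of $\mu$ matter, so $\mu$ cannot hide a
truth table. The gates of $C$ have to be evaluated by the dynamics.

\subsection{Periods, folds and delays}

An expanding map consumes the digits of its argument from left to right. To
compute, it must also write. We find inverse branches of an iterate whose offsets
have the form $\alpha a+\beta b+\gamma ab$, up to a constant, where $a$ and $b$
are bits. When the orbit reads $a=b=1$, the rest of the expansion is changed by
$\gamma$. If $\gamma$ is a sparse pattern of far-away digits, then the bit $ab$
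reappears after prescribed delays. The low-order digits of one number act as a
delay-line memory.

In the tent family, $\gamma$ comes from the fold at $0$. Near a slope for which
$0$ is periodic, such as $\rho_p$, it can be tuned by moving the slope. The
difficulty is that one parameter must serve every wire of every circuit, so each
bit is sent along all the delays. We arrange that the unwanted copies never
collide and that they are erased exactly.

\subsection{Our contributions}

\begin{theorem}[Universal slopes]\label{thm:main}
Let $k\ge1$. Every open subinterval of $(1,2)$ contains a slope $\rho$ such that,
for some $c>0$:
\begin{enumerate}
\item[(a)] $f_\rho$ is universal with $\theta=0$ and margin $c$.
\item[(b)] The digits of $\rho$ are computable in $\NC$. Given a dyadic $x$ and
$t$ in unary, with the promise $|f_\rho^t(x)|\ge c/2$, deciding the sign of
$f_\rho^t(x)$ is $\PP$-complete.
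\item[(c)] For infinitely many $S$ the following holds. If
$G:\{0,1\}^n\to\{0,1\}^n$ has size $S$, if $1\le T\le S^k$, and if $C$ is the
first bit of the iterate $G^T$, then \eqref{eq:univ} holds with
$S\le t\le S^{34}T$.
\end{enumerate}
\end{theorem}

For large $k$, part (c) is a simulation in almost linear time. Call a family
$(G_S)$ of circuits of size $S$ \emph{sequential} if there is a constant $k_0$
such that, for every $k$, every polynomial $Q$ and all large $S$, the first bit
of the $S^k$-th iterate of $G_S$ has no circuit of size $Q(S)$ and depth
$S^{k-k_0}$. Assumptions of this kind are standard for hash chains and delay
functions~\cite{BBBF}.

\begin{corollary}[Trade-offs on digit inputs]\label{cor:depth}
Let $\rho,c$ be as in Theorem~\ref{thm:main}, and consider predictors of
polynomial size and accuracy $c/4$.
\begin{enumerate}
\item[(i)] The iterates $f_\rho^t$ have such predictors of polylogarithmic depth
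if and only if every circuit family of polynomial size has an equivalent family
of polynomial size and polylogarithmic depth.
\item[(ii)] Suppose that a sequential family exists, and let
$\varepsilon\in(0,1)$. If $k$ is large enough, then such predictors have depth
more than $t^{1-\varepsilon}$ for infinitely many $t$.
\item[(iii)] Fix an open interval $U\subseteq(1,2)$. Given dyadic $s\in U$ and
$x\in[-1,1]$, and $t$ in unary, deciding whether $f_s^t(x)>0$ is $\PP$-complete.
\end{enumerate}
\end{corollary}

The phenomenon is not special to tent maps.

\begin{theorem}[Periods give universality]\label{thm:general}
Let $f:I\to I$ be a continuous piecewise affine map of a compact interval with a
period that is not a power of two. There is a trapezoid function $\Lambda$, a
linear combination of four ReLUs, such that $f+\epsilon\Lambda$ is a universal
self-map of $I$ for a sequence of values $\epsilon\to0$.
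\end{theorem}

Finally, some slopes are easy. A \emph{Pisot number} is a real algebraic integer
greater than $1$ whose other conjugates have modulus less than $1$. Both $2$ and
$\rho_3$ are Pisot numbers.

\begin{theorem}[Shallow slopes]\label{thm:pisot}
If $\rho\le2$ is a Pisot number, then for every fixed accuracy $f_\rho^t$ has
predictors of polynomial size and depth $O(\log t)$.
\end{theorem}

The entropy of $f_\rho$ is $\log\rho$. Thus the tent map of largest entropy is
shallow, while tent maps of arbitrarily small entropy are universal. On digit
inputs, the closing question of~\cite{CNP} has a negative answer unless all
efficient computation can be parallelized.

\section{Preliminaries}

Circuits consist of NAND gates with two inputs. A circuit has size $S$ if it has
at most $S$ inputs and at most $S$ gates. Completeness refers to $\NC$
reductions. We use Ladner's theorem that evaluating a given circuit on a given
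input is $\PP$-complete~\cite{Lad}. We also use that multiplication and iterated
addition have circuits of logarithmic depth, and that division and iterated
multiplication are in $\NC$; see~\cite{GHR}.

It is convenient to unfold the tent map. With $\sgn(0)=1$, put
\[
\ft_s(x)=sx-\sgn(x).
\]
This map preserves $[-1,1]$ and is odd away from $0$. By induction,
\begin{equation}\label{eq:unfold}
|\ft_s^{\,t}(x)|=|f_s^t(x)|,\qquad
f_s^{t+1}(x)=\sgn\bigl(\ft_s^{\,t}(x)\bigr)\,\ft_s^{\,t+1}(x).
\end{equation}

\begin{definition}[Branch]
An affine map $\psi$ on an interval is a \emph{branch of length $m$} if
$\ft_s^{\,m}\circ\psi$ is the identity and $\ft_s^{\,i}\circ\psi$ has no zero for
$0\le i<m$. Its \emph{mirror image} is $\bar\psi(x)=-\psi(-x)$.
\end{definition}

Along a branch, each $\ft_s^{\,i}\circ\psi$ with $i<m$ is affine and has constant
sign, so $\psi$ has slope $s^{-m}$. Compositions and mirror images of branches
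are branches. We write composition as juxtaposition.

\section{Gates and Delays}\label{sec:gates}

In this section we reduce universality to one scalar equation.

\subsection{One equation makes the starting point affine}

\begin{definition}[Gate]
Let $F$ be a real function on a compact interval $J$. A \emph{gate} for $F$
consists of eight maps
\[
\Psi_{eab}(x)=rx+o_e+\alpha a+\beta b+\gamma\,eab,\qquad e,a,b\in\{0,1\},
\]
with $0<|r|<1$ and $\alpha\ne0$, such that $\Psi_{eab}(J)\subseteq J$ and
$F\circ\Psi_{eab}$ is the identity on $J$.
\end{definition}

The bit $e$ enables the gate. When $e=0$, the bits $a,b$ are consumed and leave
no trace. Now fix two series
\[
A(r)=\sum_{d\ge1}A_dr^d,\qquad B(r)=\sum_{d\ge1}B_dr^d,\qquad
A_d,B_d\in\{-1,0,1\}.
\]

\begin{definition}[Run]
A \emph{run} consists of constants $e_j\in\{0,1\}$ and functions
$a_j,b_j:\{0,1\}^n\to\{0,1\}$, for $j\ge0$, with the following property. Put
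$q_j=e_ja_jb_j$, and $q_j=0$ for $j<0$. Then each of the \emph{residuals}
\[
\hat a_j=a_j-\sum_dA_d\,q_{j-d},\qquad \hat b_j=b_j-\sum_dB_d\,q_{j-d}
\]
is the constant $0$, the constant $1$, or one of the variables $z_i$. The run
\emph{shows $C$ at position $j$} if $(e_j,a_j,b_j)=(1,C,0)$.
\end{definition}

\begin{lemma}[Cancellation]\label{lem:cancel}
Suppose that a gate for $F$ satisfies
\begin{equation}\label{eq:tune}
\gamma+\alpha A(r)+\beta B(r)=0 .
\end{equation}
For every run, the affine function
\begin{equation}\label{eq:mu}
\mu(z)=\sum_{j\ge0}r^j\bigl(o_{e_j}+\alpha\hat a_j(z)+\beta\hat b_j(z)\bigr)
\end{equation}
satisfies $F^j(\mu(z))\in\Psi_{e_j\,a_j(z)\,b_j(z)}(J)$ for all $j\ge0$ and
$z\in\{0,1\}^n$.
\end{lemma}

\begin{proof}
Fix $z$, write $\Psi_j=\Psi_{e_ja_jb_j}$, and put
\[
x_j=\sum_{i\ge j}r^{i-j}\bigl(o_{e_i}+\alpha a_i+\beta b_i+\gamma q_i\bigr).
\]
This is the limit of $\Psi_j\Psi_{j+1}\cdots\Psi_m(x)$ as $m\to\infty$, for any
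$x\in J$. Hence $x_j\in J$ and $x_j=\Psi_j(x_{j+1})$. It follows that
$F^j(x_0)=x_j\in\Psi_j(J)$. Substituting the definition of the residuals and
rearranging absolutely convergent sums gives
\[
x_0=\mu(z)+\bigl(\gamma+\alpha A(r)+\beta B(r)\bigr)\sum_{j\ge0}r^jq_j=\mu(z).
\qedhere
\]
\end{proof}

\subsection{One pair of series serves all circuits}

The next lemma uses a naive universal circuit (compare~\cite{Val}) and the
classical power-sum construction of sets with distinct sums (compare~\cite{ET}).

\begin{lemma}[Wiring]\label{lem:wiring}
Let $k\ge1$, let $K=k+12$, and let $M$ be a sufficiently large integer. Put
$S_h=M^{K^h}$ for $h\ge0$. There are series $A,B$, with $A_d=B_d=0$ for $d<M$,
that have the following property. Let $S=S_h$, let $G:\{0,1\}^n\to\{0,1\}^n$ have
size $S$, and let $1\le T\le S^k$. If $C$ is the first bit of $G^T$ or its
negation, then some run shows $C$ at a position $j$ with $S\le j<S^{33}T$.

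The coefficients $A_d,B_d$ are computable in logarithmic space from their index
in unary. Given also $G$, and $T$ in unary, the same holds for this position, the
constants $e_j$ and the residuals.
\end{lemma}

\begin{proof}
\emph{Machines.} A \emph{machine} is a directed graph without loops on the nodes
$1,\dots,N$. Each edge, or \emph{wire}, has type $A$ or $B$, is plain or
negating, and has a lag $g\in\{0,1\}$. Wires of lag $0$ go from a smaller node to
a larger one. Each node is the head of at most one wire of each type and the tail
of at most one wire of each type.

The machine works in rounds $\tau=0,1,\dots$. In each round, a node outputs the
AND of its $A$-input and its $B$-input. A wire $v\to u$ of lag $g$
\emph{supplies} the input of its type at $u$ in each round $\tau\ge g$. The value
supplied is the output of $v$ in round $\tau-g$, negated if the wire is negating.
An input that is not supplied is \emph{free}, and we may set it to $0$, $1$ or a
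variable.

For large $S$, one machine with $N=S^3$ nodes can iterate any circuit of size
$S$. Take $S$ state bits, $S$ NAND gates and $S$ outputs. Each gate input and
each output chooses among the earlier values by a formula
$\bigvee_i(\text{selector}_i\wedge\text{value}_i)$. The selectors are free inputs
that describe $G$. This takes $O(S^2)$ AND nodes, with negations on the wires.
Wires of lag $1$ return the outputs to the state bits, which are free in round
$0$. Two readout nodes receive the first output and its negation as their
$A$-inputs, and have $B$-input $0$.

To respect the bound on outgoing wires, distribute each value through a binary
tree of repeaters, that is, nodes whose other input is set to $1$. An inner node
of the tree sends one wire of each type, and a leaf sends one wire of the
required type. The total is still $O(S^2)$ nodes. Number them in topological
order for the wires of lag $0$, and pad with isolated nodes. We call the machine
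for $S=S_h$ the machine of \emph{level $h$}.

\emph{Delays.} For a machine with $N$ nodes, put
\[
\pi(u)=u+u^2N^3+u^3N^6,\qquad D=N^{10}.
\]
A sum $\pi(u_1)+\pi(u_2)+\pi(u_3)$ is less than $D$. Its expansion in base $N^3$
gives $\sum u_i$, $\sum u_i^2$ and $\sum u_i^3$. Hence its residue modulo $D$
determines the multiset $\{u_1,u_2,u_3\}$. The same follows for sums of two
terms. To a wire $w:v\to u$ of lag $g$ assign the delay
\[
d(w)=N\bigl(\pi(u)-\pi(v)+gD\bigr)\in[N,2N^{11}).
\]
Different levels have disjoint ranges of delays. If two wires $v\to u$ and
$v'\to u'$ of one level have equal delays, then $\{u,v'\}=\{u',v\}$, so $u=u'$.
A wire is therefore determined by its type and its delay.

For each wire $w$ of type $A$, at any level, set $A_{d(w)}=1$ if $w$ is plain and
$A_{d(w)}=-1$ if it is negating. All other $A_d$ are zero. Define $B$ in the same
way.

\emph{Positions.} Now fix the level $h$, with $N=S^3$, and put
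\[
\pos(u,\tau)=N\bigl(\pi(u)+\tau D\bigr),\qquad 1\le u\le N,\quad 0\le\tau<T .
\]
These numbers are distinct multiples of $N$, and they are less than
$N^{11}T\le N^{K-1}$. Let $\Pi$ be the set of them. An \emph{arrival at $j$} is a
pair $(i,w)$, where $i\in\Pi$ and $w$ is a wire of any level, such that
$i+d(w)=j$.

\begin{claim}\label{claim:arrival}
Each $j$ has at most one arrival of each type. The arrivals at $\pos(u,\tau)$ are
exactly the pairs $(\pos(v,\tau-g),w)$, where $w:v\to u$ is a wire of level $h$
and lag $g\le\tau$.
\end{claim}

Delays of lower levels lie strictly between $0$ and $N$. Delays of higher levels
are multiples of $N^K$. So an arrival at $j$ falls in one of three cases, and $j$
determines which.

If the wire has lower level, then $N\nmid j$ and $d(w)=j\bmod N$. If it has
higher level, then $N\mid j$, $j\ge N^K$ and $i=j\bmod N^K$. In both cases the
arrival is determined by its type, and $j\notin\Pi$.

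If the wire has level $h$, then $N\mid j$ and $j<N^K$. Suppose that two such
arrivals of one type start at positions of nodes $x,x'$ and use wires $v\to u$
and $v'\to u'$. Dividing by $N$ and reducing modulo $D$ gives
\[
\{x,u,v'\}=\{x',u',v\}
\]
as multisets. Since $u\ne v$, either $u=u'$ or $u=x'$. In the second case
$\{x,v'\}=\{u',v\}$, and $v'\ne u'$ forces $v'=v$. So the two wires share a head
or a tail. Having the same type, they coincide, and so do the two arrivals.
Finally, if $\pos(x,\tau')+d(w)=\pos(x',\tau)$ for a wire $w:v\to u$ of lag $g$,
then $\{x,u\}=\{x',v\}$. Hence $x=v$, $x'=u$ and $\tau=\tau'+g$. The converse is
immediate, and the claim is proved.

\emph{The run.} Set the free inputs so that the machine iterates $G$ on $z$. For
$j=\pos(u,\tau)$, let $e_j=1$ and let $a_j,b_j$ be the inputs of $u$ in round
$\tau$. For $j\notin\Pi$, let $e_j=0$. If such a $j$ has an arrival $(i,w)$ of
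type $A$, let $a_j=q_i$ when $w$ is plain and $a_j=1-q_i$ when $w$ is negating.
If it has none, let $a_j=0$. Define $b_j$ in the same way.

By Claim~\ref{claim:arrival}, a residual is $0$ at a plain arrival and $1$ at a
negating arrival. Where there is no arrival, it is $0$ or a free input. So this
is a run. It shows $C$ at the position of one of the readout nodes in round
$T-1$. The machines are uniform and all the arithmetic involves numbers of
logarithmic length, which gives the last assertion.
\end{proof}

\section{Periods and Universality}

\subsection{Periodic slopes and a tunable gate}

Call $s_0\in(1,2)$ \emph{periodic} if $0$ is a periodic point of $f_{s_0}$. The
slopes $\rho_p$ of~\cite{CNP} are periodic. The following facts are classical
(compare~\cite{BM}), and we include short proofs.

\begin{lemma}\label{lem:periodic}
Periodic slopes are dense in $(1,2)$. If $0$ has least period $p$ at $s_0$, then
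$s\mapsto f_s^p(0)$ has a nonzero derivative at $s_0$.
\end{lemma}

\begin{proof}
Suppose that an open interval contains no periodic slope. By induction, each
$\ft_s^{\,i}(0)$ is continuous in $s$ there and has a constant sign $\sigma_i$.
Since orbits are bounded, $\sum_{i\ge0}\sigma_is^{-i}=0$ on the whole interval.
This is impossible for a power series with coefficients $\pm1$.

Near a periodic slope $s_0$, the points $x_i(s)=f_s^i(0)$, for $0\le i\le p$, are
polynomials in $s$. Suppose that $x_p'(s_0)=0$. Then $x_p$ agrees with $x_0=0$ to
first order, so
\[
R(i,j)=\frac{d}{ds}\log|x_i-x_j|\Big|_{s=s_0}
\]
is well defined for distinct $i,j$ modulo $p$. If $x_i$ and $x_j$ are adjacent
points of the cycle, then $0$ is not strictly between them. Hence
$|x_{i+1}-x_{j+1}|=s|x_i-x_j|$ and $R(i+1,j+1)=R(i,j)+1/s_0$. But the value of $R$
on any pair is a weighted average of its values on the adjacent pairs in between.
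An adjacent pair that maximizes $R$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A,B$ from Lemma~\ref{lem:wiring}. Let $s_0$ be a periodic slope in the
given interval, with least period $p$. The quantities below depend on the slope
$s$, which we often omit.

\emph{Step 1: passing the fold.} Put $\lambda=s^p$ and $\delta=\ft_s^{\,p}(0)$.
At $s_0$, the orbit of $0$ avoids $0$ at times $1,\dots,p-1$. So there is
$\eta_0\in(0,1)$ such that, for $s$ near $s_0$,
\begin{equation}\label{eq:fold}
\ft^{\,p}(x)=\lambda x+\delta\qquad(0<x\le\eta_0),
\end{equation}
and these orbits avoid $0$ before time $p$. By \eqref{eq:unfold} and
Lemma~\ref{lem:periodic}, $\delta$ changes sign at $s_0$. We restrict $s$ to a
short compact interval $U$ with endpoints $s_0$ and $s_1$, on which $\delta>0$
except at $s_0$. For $m\ge1$ put
\[
\Theta_m=\delta(1+\lambda+\dots+\lambda^{m-1}),\qquad
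\chi_m(x)=\frac{x-\Theta_m}{\lambda^m}.
\]
The map \eqref{eq:fold} moves positive points to the right, and its $m$-th
iterate sends $\chi_m(x)$ to $x$. Hence $\chi_m$ is a branch of length $mp$ on
$(\Theta_m,\eta_0]$, and $0<\chi_m(x)\le x/\lambda^m$ there.

\emph{Step 2: two digits.} At $s_0$, some $y_0\in(0,\eta_0)$ is eventually mapped
to $0$. Otherwise every $\ft^{\,i}$ would be affine on $(0,\eta_0)$ with slope
$s_0^i$, although it is bounded. Follow the orbit of $y_0$ up to its first visit
to $0$. After shrinking $U$, this gives a branch $\zeta$ on some fixed interval
$J=[-\eta,\eta]$, with $0<\eta<\eta_0$ and $\zeta(J)\subset(y_0/2,\eta_0)$ for
all $s\in U$.

Choose $i$ with $\eta_0/\lambda^i<\eta$ on $U$, and shrink $U$ again so that
$\Theta_i<y_0/4$. From now on $U$ is fixed. Put $\psi_0=\chi_i\zeta$ and
$\psi_1=\bar\psi_0$. These are branches on $J$ of a common length $\ell$, and
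\[
\psi_a(x)=\kappa x+(1-2a)y,\qquad \kappa=s^{-\ell},
\]
where $y$ is a Laurent polynomial in $s$ with integer coefficients. By
compactness there is $c>0$ such that, for all $s\in U$,
\begin{equation}\label{eq:margin}
\psi_0(J)\subseteq[c,\eta],\qquad \psi_1(J)\subseteq[-\eta,-c].
\end{equation}
In particular $c\le y\le\eta$.

\emph{Step 3: the gate.} Put $Y=\psi_0\psi_1(0)=y-\kappa y$, so that $Y\ge c$,
and put
\[
\phi_{ab}(x)=\psi_0\psi_a\psi_b(x)=y+\kappa(1-2a)y+\kappa^2(1-2b)y+\kappa^3x .
\]
On $J$ we have $\phi_{10}=Y+\kappa^2\psi_0$ and $\phi_{0b}\ge y+\kappa c$. Thus
\begin{equation}\label{eq:above}
Y+\kappa^2c\le\phi_{ab}\le\eta\quad\text{on }J,\qquad\text{for }(a,b)\ne(1,1).
\end{equation}
The formula for $\phi_{ab}$ also gives $\bar\phi_{10}=\phi_{11}-2Y$.

Let $m$ be a multiple of $\ell$, and suppose for the moment that
\begin{equation}\label{eq:valid}
|\Theta_m-Y|<\kappa^2c .
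\end{equation}
By \eqref{eq:above}, the following are branches of length $m'=mp+3\ell$ that map
$J$ into $J$:
\begin{align*}
\Psi_{0ab}&=\psi_0^{\,mp/\ell}\,\phi_{ab}&&\text{for all }a,b,\\
\Psi_{1ab}&=\chi_m\,\phi_{ab}&&\text{for }(a,b)\ne(1,1),\\
\Psi_{111}&=\bar\Psi_{110}.
\end{align*}
The last branch lies on the other side of the fold. Explicitly,
\[
\Psi_{111}=\frac{\bar\phi_{10}+\Theta_m}{\lambda^m}
=\frac{\phi_{11}-\Theta_m}{\lambda^m}+\frac{2(\Theta_m-Y)}{\lambda^m}.
\]
Both $\psi_0^{\,mp/\ell}$ and $\chi_m$ have slope $\lambda^{-m}$. So the eight
maps form a gate for $F=\ft^{\,m'}$, with
\[
r=s^{-m'},\qquad \alpha=-\frac{2\kappa y}{\lambda^m},\qquad
\beta=\kappa\alpha,\qquad \gamma=\frac{2(\Theta_m-Y)}{\lambda^m}.
\]

\emph{Step 4: choosing the slope.} Equation \eqref{eq:tune} now reads
\begin{equation}\label{eq:slope}
\Theta_m-Y=\kappa y\bigl(A(r)+\kappa B(r)\bigr).
\end{equation}
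Both sides are continuous functions of $s\in U$, whether or not \eqref{eq:valid}
holds. Since $|A(r)|,|B(r)|\le r/(1-r)$, the right side tends to $0$ uniformly on
$U$ as $m\to\infty$. For large $m$, its modulus is less than $\kappa^2c$ on $U$.
The left side equals $-Y\le-c$ at $s_0$, and it tends to $+\infty$ at $s_1$. Fix
a large multiple $m$ of $\ell$. By the intermediate value theorem,
\eqref{eq:slope} has a solution $\rho\in U$. This solution satisfies
\eqref{eq:valid}, so at $s=\rho$ we have a gate that satisfies \eqref{eq:tune}.

\emph{Step 5: parts (a) and (c).} Suppose that a run shows $C$ at position $j$,
and let $\mu$ be given by \eqref{eq:mu}. By Lemma~\ref{lem:cancel},
\[
\ft^{\,m'j}(\mu(z))\in\chi_m\psi_0\psi_{C(z)}\psi_0(J).
\]
At time $t=m'j+mp+\ell$, the orbit is therefore in $\psi_{C(z)}(J)$. Its sign at
time $t-1$ is the last sign $\sigma$ along the branch $\psi_0$, which does not
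depend on $z$ or $C$. By \eqref{eq:unfold} and \eqref{eq:margin},
\[
\sigma\,(1-2C(z))\,f_\rho^t(\mu(z))\ge c .
\]
If $\sigma=-1$, this is \eqref{eq:univ}. If $\sigma=1$, use a run that shows
$1-C$ instead.

By Lemma~\ref{lem:wiring}, $S\le t\le m'S^{33}T$ when $S=S_h$. This proves (c)
for all $h$ with $S_h\ge m'$. For (a), take $T=1$ and use the first level that is
large enough for the circuit. Since $S_{h+1}=S_h^K$, the time is polynomial in
its size.

\emph{Step 6: part (b).} The difference of the two sides of \eqref{eq:slope} is
a nonzero Laurent series in $1/s$. Its coefficients are bounded integers that are
computable in logarithmic space. It is analytic for $|s|>1$, so it or one of its
derivatives has a simple zero at $\rho$. Newton's method, started at a fixed
rational close to $\rho$, gives $n$ digits in $O(\log n)$ steps. Each step sums
$O(n)$ terms to $O(n)$ digits. Hence the digits of $\rho$ are computable in
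$\NC$. In addition,
\begin{equation}\label{eq:stable}
|f_s^t(x)-f_{s'}^t(x')|\le2^t\bigl(|x-x'|+|s-s'|\bigr)
\end{equation}
for $s,s'\in(1,2]$ and $x,x'\in[-1,1]$, by induction on $t$. Rounding errors
likewise grow by a factor of at most $2$ per step, so iterating with $O(t)$
digits solves the problem in polynomial time.

For hardness, let a circuit $C$ and an input $z$ be given. The time $t$, the
constants $e_j$ and the residuals are computable in logarithmic space. They do
not involve the value of any gate of $C$. Summing $O(t)$ terms of \eqref{eq:mu}
gives, in $\NC$, a dyadic $x\in[-1,1]$ within $2^{-t}c/2$ of $\mu(z)$. By
\eqref{eq:stable} the promise holds, and the sign of $f_\rho^t(x)$ gives $C(z)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Let $C,t,\mu$ be as in Step 5, with $S$ large. Recall that $t\ge S\ge n$. Round
the $n+1$ coefficients of $\mu$ to $2t$ places. The values stay in $[-1,1]$, and
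by \eqref{eq:stable} the value $f_\rho^t(\mu(z))$ changes by at most
$(t+1)2^{-t}\le c/4$. The rounded sum has a circuit of polynomial size and depth
$O(\log t)$. So a predictor of depth $l(t)$ gives a circuit for $C$ of size
$\mathrm{poly}(t)$ and depth $l(t)+O(\log t)$.

This proves one direction of (i). The other holds because predictors of
polynomial size exist.

For (ii), suppose that $l(t)\le t^{1-\varepsilon}$ for all large $t$. Apply
Theorem~\ref{thm:main}(c) to $G_S$ with $T=S^k$. For infinitely many $S$ we get
polynomial size and depth $S^{(k+34)(1-\varepsilon)}+O(\log S)$. If
$k>(34+k_0)/\varepsilon$, this is eventually less than $S^{k-k_0}$, a
contradiction.

For (iii), exact iteration takes polynomial time. For hardness, take
$\rho\in U$ from Theorem~\ref{thm:main}, and round both $\rho$ and $\mu(z)$ to
$O(t)$ places, using \eqref{eq:stable}.
\end{proof}

\begin{remark}[Generic slopes]
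Let $O_S$ be the set of slopes for which every circuit of size $S$ satisfies
\eqref{eq:univ} with $\theta=0$, some $t\le S^{34}$ and a margin larger than
$1/S$. There are finitely many such circuits, so $O_S$ is open. By
Theorem~\ref{thm:main}(c), each union $\bigcup_{S\ge S'}O_S$ is dense. Hence a
Baire-generic slope lies in $O_S$ for infinitely many $S$.
\end{remark}

\begin{remark}[Smooth activation units]
The orbits in the proof follow eight branches on a compact interval, so they stay
a fixed distance from $0$. Let $g$ be softplus, SiLU or GELU. At a fixed distance
from $0$, the function $(g(wx)+g(-wx))/w$ differs from $|x|$ by $e^{-\Omega(w)}$.
Taking $w$ to be a large multiple of $t$ shows that prediction is also $\PP$-hard
for scalar recurrences with two such units, when the weights are part of the
input.
\end{remark}

\subsection{Any period that is not a power of two}

Let $f$ be as in Theorem~\ref{thm:general}. Its \emph{pieces} are the maximal
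open intervals on which it is affine. A point has \emph{itinerary} $W$, a finite
word, if its successive iterates lie in the pieces listed by $W$.

We use the following classical fact~\cite[Chapter II]{BC}. If a continuous
interval map has a period that is not a power of two, then there are $k$ and
disjoint compact intervals $J_0,J_1$ such that $f^k(J_0)$ and $f^k(J_1)$ both
contain $J_0\cup J_1$. We first make this horseshoe affine.

\begin{lemma}\label{lem:horseshoe}
There are a compact interval $J$, an integer $\ell$, and affine maps
$\psi_0,\psi_1:J\to\operatorname{int}J$ with equal slopes, such that
$f^\ell\psi_i$ is the identity. All points of $\psi_i(J)$ have the same itinerary
$W_i$ of length $\ell$, and $W_0\ne W_1$.
\end{lemma}

\begin{proof}
Let $H$ be the convex hull of $J_0\cup J_1$. Walk inside $J_i$ from a point where
$f^k=\min H$ to a point where $f^k=\max H$. For $x\in H$, let $\xi_i(x)$ be the
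first point of the walk where $f^k=x$. Then $\xi_i$ is strictly monotone.

Let $Z$ consist of the endpoints of $H$ and the values of $f^k$ at all break
points of $f,\dots,f^k$. Let $V\subseteq H\setminus Z$ be an interval. The break
points cut the walk into parts, and the image of each part under $f^k$ either
contains $V$ or misses it. So $\xi_i$ is affine on $V$, and all points of
$\xi_i(V)$ have the same itinerary of length $k$.

For a binary word $w$ of length $q$, put $\xi_w=\xi_{w_1}\cdots\xi_{w_q}$, and let
$H_w$ be the convex hull of $\xi_w(H)$. By strict monotonicity, these $2^q$
intervals are disjoint. Also $\xi_i(H_w)\subseteq H_{w'}$, where $w'$ is the
prefix of $iw$ of length $q$. Call $w$ \emph{bad} if $H_w$ meets $Z$. At most
$|Z|$ words of length $q$ are bad.

Choose $u,v\in\{0,1\}^q$ independently at random. Each subword of length $q$ of
$uu$, $uv$ or $vu$ is uniformly distributed. For large $q$, a union bound gives
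$u\ne v$ such that none of these subwords is bad. Then $\xi_{uu}$ and $\xi_{uv}$
are affine on $H_u$. They map it onto disjoint subintervals of $H_u$, each with a
fixed itinerary.

The four twofold compositions of these two maps have disjoint images. Let
$\zeta_0,\zeta_1$ be the two whose images are in the middle. Choose a compact
interval $J\subset H_u$ that contains both images in its interior. The maps
$\psi_0=\zeta_0\zeta_1$ and $\psi_1=\zeta_1\zeta_0$ have equal slopes and disjoint
images. An itinerary determines the affine formula for $f^\ell$, so $W_0\ne W_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We need a marker that identifies the start of a block. For
$\omega\in\{0,1\}^N$, put $W=W_{\omega_1}\cdots W_{\omega_N}$ and $m=(N+3)\ell$.
If $W$ agrees with its shift by $i$ letters, then its first $i$ letters determine
it. This happens for at most $2^{\lceil i/\ell\rceil}$ choices of $\omega$. For
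large $N$ we have $m\,2^{(N+5)/2}<2^N$, so we can fix $\omega$ for which it
happens for no $i$ with $1\le i\le m/2$.

Put $\psi_\omega=\psi_{\omega_1}\cdots\psi_{\omega_N}$ and $J'=\psi_\omega(J)$.
Since $\psi_0$ and $\psi_1$ have equal slopes and are distinct, the maps
\[
\Psi_{eab}=\psi_\omega\psi_e\psi_a\psi_b:J'\to\operatorname{int}J'
\]
form a gate for $f^m$ with $\gamma=0$.

Let $V$ be the open interval of points with itinerary $WW_1W_1W_1$. A point of
$\Psi_{eab}(J')$ has itinerary $WW_eW_aW_bW$. If its orbit were in $V$ at a time
$0<i<m$, then $W$ would agree with its shift by $\min(i,m-i)$, which we excluded.
So before time $m$ these orbits meet $V$ only at time $0$, and only for
$e=a=b=1$.

Let $\Lambda$ be a trapezoid with compact support in $V$ that equals $1$ on a
neighborhood of $\Psi_{111}(J')$. Let $\sigma\ne0$ be the slope of $f$ on $V$.
The set $f(V)$ lies in an open piece, so $f+\epsilon\Lambda$ maps $I$ into $I$
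for small $\epsilon$. Seven of the eight inverse branches are unaffected by this
perturbation. For the eighth, when $\epsilon$ is small,
\[
(f+\epsilon\Lambda)\bigl(\Psi_{111}(x)-\epsilon/\sigma\bigr)
=f\bigl(\Psi_{111}(x)\bigr)\qquad(x\in J'),
\]
and the next $m-1$ steps are unchanged. So $(f+\epsilon\Lambda)^m$ has a gate on
$J'$ with the same $r,\alpha,\beta$ and with $\gamma=-\epsilon/\sigma$.

Take $A,B$ from Lemma~\ref{lem:wiring} and put
$\epsilon=\sigma(\alpha A(r)+\beta B(r))$. This tends to $0$ as $M\to\infty$, and
it gives \eqref{eq:tune}. By Lemmas~\ref{lem:cancel} and~\ref{lem:wiring}, the
orbit of $\mu(z)$ is in $\Psi_{1\,C(z)\,0}(J')$ at a time that is polynomial in
the size of $C$. The two possible compact intervals are disjoint. Indeed,
$\Psi_{100}(x)=\Psi_{110}(x')$ would give $x=x'$ after applying $f^m$, and then
$\alpha=0$. Choose $\theta$ between them, and negate the circuit if their order
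requires it.
\end{proof}

\subsection{Sensitivity to the slope: the Pisot examples}

For a Pisot slope, the past of an orbit leaves only a bounded amount of
information behind. This finiteness goes back to Garsia~\cite{Gar}, and its use
in finite automata to Frougny~\cite{Fro}.

\begin{proof}[Proof of Theorem~\ref{thm:pisot}]
Write $\ft_\rho^{\,i}(x)=\rho^ix-\omega_i$, where $\omega_0=0$ and
\begin{equation}\label{eq:omega}
\omega_{i+1}=\rho\,\omega_i+\sgn(\rho^ix-\omega_i).
\end{equation}
Each $\omega_i$ is a polynomial in $\rho$ with coefficients $\pm1$. Its other
conjugates are therefore bounded, uniformly in $i$ and $x$, while
$|\omega_i-\rho^ix|\le1$. Let $d$ be the degree of $\rho$, and let
$n_i\in\mathbb Z^d$ be the coordinate vector of $\omega_i$ in the basis
$1,\rho,\dots,\rho^{d-1}$. Inverting the Vandermonde matrix of the conjugates
gives $n_i=\rho^ix\,v+O(1)$ for a fixed $v\in\mathbb R^d$.

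So, in parallel for all $i<t$, multiplying $x$ by hard-wired constants gives a
list of $O(1)$ candidates that contains $\omega_i$. For each candidate $\omega$,
the number $4^t(\rho^ix-\omega)$ is an algebraic integer whose conjugates have
modulus $2^{O(t)}$. Its norm is an integer, so it is either zero or of modulus at
least $2^{-O(t)}$. Arithmetic with $O(t)$ digits thus finds its sign exactly.

In depth $O(\log t)$, the rule \eqref{eq:omega} now yields a partial map from
each list to the next. These maps act on sets of bounded size, so a balanced tree
composes them in depth $O(\log t)$. This gives $\omega_{t-1}$, and we output
$f_\rho^t(x)=\rho\,|\rho^{t-1}x-\omega_{t-1}|-1$ to the required accuracy.
\end{proof}

\section{Discussion}

Oscillation counts show that the iterates of a chaotic map are hard for shallow
networks with one real input. We have shown that, for a dense set of tent maps,
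they are as hard to make shallow as any efficient computation. On digit inputs
the trade-off depends on the arithmetic of the slope: the golden slope of
\cite{CNP} is shallow, and it is a limit of universal slopes.

Our results leave three questions open. First, the universal slopes are specially
constructed. We do not know the complexity for Lebesgue-almost every slope, for a
fixed rational slope such as $3/2$, or for $\rho_p$ with $p\ge5$. Second, the hard
starting points lie in a Cantor set. Since \eqref{eq:univ} holds for every $z$,
average-case hardness of a circuit passes to $f^t\circ\mu$ on the Boolean cube,
but we prove nothing for a uniformly random $x\in[-1,1]$. Third, our gates use
exactly affine branches, so the proof does not apply to the logistic family.

\end{document}
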